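# Same-set positive dependence fails for three Gaussian Rayleigh quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take the Rayleigh quotients of a real, complex or quaternion Gaussian matrix with $m$ rows at $N$ fixed vectors, and a Borel set containing each of them with probability $\alpha$. For $N=2$ the set is known to contain both with probability at least $\alpha^2$. We show that for $N=3$ the joint probability can decay faster than every power of $\alpha$. We also prove that a positive lower bound, uniform in the vectors and the set, exists for every $\alpha$ if and only if $N<(m+1)(1+\beta m/2)$, where $\beta=1,2,4$ respectively. For $N\ge3$ in this range the best bound is, up to constants and powers depending on $N$, that of a continuous Szemerédi theorem.

## 1 Introduction

The restricted isometry property (RIP) of a matrix $\Phi$ requires the *Rayleigh quotients*
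$$\mathcal R(x)=\frac{\|\Phi x\|_2^2}{\|x\|_2^2}$$
of many vectors to lie in one and the same set. For a random matrix it is tempting to estimate the probability of such an event as if the quotients were independent. The following quantity measures how wrong this can be.

Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, $\beta=\dim_{\mathbb R}\mathbb K$ and $\kappa=\beta m/2$. Throughout, the real components of the entries of $\Phi\in\mathbb K^{m\times n}$ are independent $\mathcal N(0,\frac1{\beta m})$ variables. Every $\mathcal R(x)$ then has the Gamma distribution $\mu=\Gamma(\kappa,\kappa)$; for quaternions see [2, Lemma 3.1].

**Definition 1.1.** Fix $\mathbb K$ and $m$. For $\alpha\in(0,1)$ put
$$p_N(\alpha)=\inf\ \mathbb P\big(\mathcal R(x_1)\in A,\ldots,\mathcal R(x_N)\in A\big),$$
where the infimum is over all $n$, all nonzero $x_1,\ldots,x_N\in\mathbb K^n$ and all Borel sets $A$ with $\mu(A)\ge\alpha$.

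Vectors with disjoint supports give $p_N(\alpha)\le\alpha^N$. Equality for all $\alpha$ amounts to the *positive dependence* inequality
$$\mathbb P\big(\mathcal R(x_1)\in A,\ldots,\mathcal R(x_N)\in A\big)\ge\mu(A)^N.\tag{1.1}$$

James and Lee [11] used such a comparison with independent variables, for half-lines $A$, in their analysis of restricted isometry random variables (RIVs). Badeńska and Błaszczyk [2] questioned this step in the article where they established the RIP for quaternion Gaussian matrices. They pointed out that (1.1) holds for two variables and all measurable sets by a result of Jensen [12], and that they knew no proof for more variables in general.

Several special cases are known. For $A=[0,t]$, inequality (1.1) follows from Royen's correlation inequality [16]. It holds for every $A$ when the variables are conditionally i.i.d., as in the equicorrelated case (cf. Šidák [17]). For positive powers in place of indicators, the Gaussian product inequality was recently proved by Ouimet and Greaves [14]. We are not aware of an earlier determination of whether $p_3(\alpha)=\alpha^3$, or of when $p_N$ is positive.

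We show that *(1.1) is false for three vectors*, for every $m$, every $\mathbb K$ and every value of $\mu(A)$ in $(0,1)$. No larger exponent repairs it (Theorem 3.4).

We then determine what remains true. The function $p_N$ is positive on $(0,1)$ exactly when
$$N<D:=(m+1)\Big(1+\frac{\beta m}2\Big),$$
which for quaternions means $N\le2m^2+3m$. For $3\le N<D$ we bound $p_N$ on both sides by powers of a function from additive combinatorics that depends neither on $m$ nor on $\mathbb K$ (Theorem 4.4). In particular, if $\beta m\ge2$, then
$$\exp\big(-C\ln^{600}(2/\alpha)\big)\le p_3(\alpha)\le\exp\big(-c\ln^2(1/\alpha)\big)\tag{1.2}$$
with absolute constants $c,C>0$.

The sets in our three-vector examples are unions of many short intervals. Those showing that $p_N$ vanishes are the intervals $(1-\delta,1+\delta)$ of the RIP. None of the examples is a half-line, so they do not refute the one-sided estimates of [11].

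The closest work in spirit is that of Hązła, Holenstein and Mossel [9]. They call the existence of such lower bounds *same-set hitting* and connect it with additive combinatorics for powers of a fixed finite probability space. Here the bound has to be uniform over correlations that may degenerate. We borrow Behrend's construction [4] in the torus form of Green and Wolf [8], the averaging argument of Varnavides [18], and the dimension count behind the rank reduction of Barvinok [3] and Pataki [15]. The main new steps are the transfer of arithmetic patterns to Rayleigh quotients (Lemma 3.1) and a version of rank reduction that controls probabilities (Lemma 4.3).

Section 2 collects the facts we quote. Section 3 contains the counterexamples and Section 4 the lower bound. Section 5 gives two further examples, one with nearly orthogonal vectors and one for the RIVs.

## 2 Hermitian matrices and patterns

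We regard $\mathbb K^j$ as a right vector space. The Hermitian $j\times j$ matrices form a real vector space $\mathcal H_j$ of dimension
$$d_j=j+\beta j(j-1)/2,$$
so that $D=d_{m+1}$. Over each of the three algebras, a Hermitian matrix is unitarily diagonalizable with real eigenvalues. Their product is denoted by $\det$. We write $\mathcal P_j$ for the positive definite cone, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

By a *Gaussian matrix* of any size we mean one with density proportional to $e^{-\kappa\|G\|_F^2}$, so its entries are distributed like those of $\Phi$. If $G$ is $\nu\times j$ and $\nu\ge j$, then $G^*G$ has on $\mathcal P_j$ the Wishart density
$$w_{j,\nu}(S)=\frac{c_{j,\beta}\,\kappa^{\beta\nu j/2}}{\prod_{i=0}^{j-1}\Gamma(\beta(\nu-i)/2)}\,(\det S)^{\beta(\nu-j+1)/2-1}e^{-\kappa\operatorname{tr}S}.\tag{2.1}$$
Moreover, $(\det S)^ae^{-\kappa\operatorname{tr}S}$ is integrable on $\mathcal P_j$ for every $a>-1$. See [6, Chapter 3].

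Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|B|$ denote Lebesgue measure.

**Definition 2.1.** Let $u$ be uniform on $\mathbb T$ and let $h$ be independent of $u$ and uniform on $[-1,1]$. For a Borel set $B\subset\mathbb T$ and $\lambda\in\mathbb R^N$ put
$$\Lambda(B,\lambda)=\mathbb P(u+\lambda_ih\in B\text{ for all }i),\qquad v_N(\alpha)=\inf_{\lambda,\ |B|\ge\alpha}\Lambda(B,\lambda).$$

Thus $v_N(\alpha)$ is the least density of copies of an $N$-point pattern in a set of density $\alpha$. Clearly $v_N(\alpha)\le\alpha$.

A *corner* in $\mathbb Z^{N-1}$ is a set $\{a,a+je_1,\ldots,a+je_{N-1}\}$ with $j\ne0$. We use two theorems about corners.

* **Furstenberg and Katznelson [7].** Given $N$ and $\varepsilon>0$, for all large $K$ every subset of $\{1,\ldots,K\}^{N-1}$ of density at least $\varepsilon$ contains a corner.
* **Jaber, Liu, Lovett, Ostuni and Sawhney [10, Theorem 1.1].** If $G$ is a finite abelian group, then a subset of $G^2$ without triples $(a,b),(a+j,b),(a,b+j)$, $j\ne0$, has density at most $\exp(-c(\ln\#G)^{1/600})$, where $c>0$ is absolute.

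## 3 Rayleigh quotients and arithmetic progressions

The quotients of three close, equally spaced vectors form an arithmetic progression up to an error of second order. A set oscillating at the scale of the spacing detects the progression but not the error. The first lemma makes this precise by the classical method of arbitrary functions.

Let $\phi_1,\phi_2$ be the columns of $\Phi\in\mathbb K^{m\times2}$, and put
$$X=\|\phi_1\|_2^2,\qquad H=2\operatorname{Re}(\phi_1^*\phi_2).$$
Conditioning on $\phi_1$ shows that $H=\sqrt{2X/\kappa}\,g$, where $g\sim\mathcal N(0,1)$ is independent of $X$. In particular, both $X$ and $H$ have densities.

**Lemma 3.1.** *Let $B\subset\mathbb T^r$ be a Borel set with null boundary and $|B|>\alpha$. Let $u,h$ be uniform on $\mathbb T^r$, with $u,h,H$ independent. If $\lambda\in\mathbb R^N$ and the coordinates of $\xi\in\mathbb R^r$ are linearly independent over $\mathbb Q$, then*
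$$p_N(\alpha)\le\mathbb P(u+\lambda_iH\xi\in B\text{ for all }i).\tag{3.1}$$
*Moreover,*
$$p_N(\alpha)\le\mathbb P\big(u,u+h,\ldots,u+(N-1)h\in B\big).\tag{3.2}$$

*Proof.* For $\omega>0$ take
$$x_i=(1,\lambda_i/\omega)^T,\qquad A_\omega=\{t\in\mathbb R:\ \omega t\xi\bmod1\in B\}.$$
Then
$$\mathcal R(x_i)=\frac{X+\lambda_iH/\omega+\lambda_i^2\|\phi_2\|_2^2/\omega^2}{1+\lambda_i^2/\omega^2},$$
so $\omega\mathcal R(x_i)-\omega X-\lambda_iH\to0$ almost surely as $\omega\to\infty$.

Let $z\in\mathbb Z^r\setminus\{0\}$ and let $f$ be bounded and continuous. Since $z\cdot\xi\ne0$, conditioning on $X$ and applying the Riemann–Lebesgue lemma gives
$$\mathbb E\,e^{2\pi\mathrm i\omega(z\cdot\xi)X}f(H)\to0.$$
Hence $(\omega X\xi\bmod1,H)$ converges in distribution to $(u,H)$. It follows that $(\omega\mathcal R(x_i)\xi\bmod1)_i$ converges in distribution to $(u+\lambda_iH\xi)_i$.

Each component of the limit is uniform, so it almost surely avoids the boundary of $B$. Therefore $\mu(A_\omega)\to|B|>\alpha$, and the probability that all $\mathcal R(x_i)$ lie in $A_\omega$ tends to the right-hand side of (3.1). This proves (3.1).

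For (3.2), take $\lambda_i=i-1$, replace $\xi$ by $\tau\xi$ and let $\tau\to\infty$. By the Riemann–Lebesgue lemma again, $\tau H\xi\bmod1$ converges in distribution to $h$. ∎

We now need sets with few progressions. The first is the complement of an arc. Below, $\varphi$ is Euler's function; the count is of the kind familiar from gap statistics of circle rotations (cf. [13]).

**Lemma 3.2.** *Let $0<b\le\frac12$, and let $u,h$ be independent and uniform on $\mathbb T$. The probability that none of $u,u+h,\ldots,u+(N-1)h$ lies in $[0,b]$ is at most*
$$1-Nb+b^2\sum_{q=1}^{N-1}(N-q)\frac{\varphi(q)}q.$$

*Proof.* The points are almost surely distinct. List those in $[0,b]$ in increasing order. Let $Z$ be their number and $Z'$ the number of adjacent pairs in the list. Then $\mathbf 1_{\{Z=0\}}=1-Z+Z'$ and $\mathbb EZ=Nb$.

Represent $h$ in $[0,1)$. Suppose that the points with indices $j$ and $j+q$ are adjacent in the list, at positions $y$ and $y+qh-a$ with $a\in\mathbb Z$. If $l=\gcd(a,q)>1$, then the point with index $j+q/l$ lies strictly between them, at $y+(qh-a)/l$. So $a$ and $q$ are coprime, and the probability of this event is at most
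$$\int_0^1\sum_{a:\ \gcd(a,q)=1}\big(b-|qh-a|\big)_+\,dh=\frac{\varphi(q)}q\,b^2.$$
There are $N-q$ choices of $j$, and summing over $q$ bounds $\mathbb EZ'$. ∎

The second set is Behrend's spherical shell [4, 8].

**Lemma 3.3.** *For every $r\ge1$ there is $B\subset\mathbb T^r$ with null boundary such that $|B|>32^{-r}$ and $\mathbb P(u,u+h,u+2h\in B)\le2^{-r^2}$ for independent uniform $u,h\in\mathbb T^r$.*

*Proof.* Put $\eta=2^{-r-1}$. The cube $[0,\frac14]^r$ is covered by $r4^{r-1}$ shells $\{j\eta^2\le\|y\|_2^2\le(j+1)\eta^2\}$. One of them meets the cube in a set $B$ of measure at least $4\cdot16^{-r}/r>32^{-r}$.

Let $y_0,y_1,y_2\in B$ form a progression modulo 1. Then $y_0+y_2-2y_1$ is an integer point of $[-\frac12,\frac12]^r$, hence zero. Consequently
$$2\|y_1-y_0\|_2^2=\|y_0\|_2^2+\|y_2\|_2^2-2\|y_1\|_2^2\le2\eta^2.$$
Thus $h$ must lie in a set of measure at most $(2\eta)^r=2^{-r^2}$. ∎

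**Theorem 3.4.** *For every $\mathbb K$, $m\ge1$, $N\ge3$ and $\alpha\in(0,1)$,*
$$p_N(\alpha)<\alpha^N\qquad\text{and}\qquad p_N(\alpha)\le\alpha^{\frac1{100}\log_2(1/\alpha)}.$$
*Furthermore, $p_N(1-\frac1N)\le\frac3{\pi^2}+o(1)$ as $N\to\infty$, uniformly in $m$ and $\mathbb K$.*

*Proof.* Shrinking $A$ to measure exactly $\alpha$ and adding a vector supported on a new coordinate shows that $p_{N+1}(\alpha)\le\alpha p_N(\alpha)$. So the two displayed claims need only be proved for $N=3$.

Write $\alpha=(1-b)^r$ with $r\in\mathbb N$ and $b<\frac12$. Apply (3.2) to $B=(\mathbb T\setminus[0,b'])^r$ and let $b'\uparrow b$. Lemma 3.2 gives
$$p_3(\alpha)\le\big(1-3b+\tfrac52b^2\big)^r=\big((1-b)^3-b^2(\tfrac12-b)\big)^r<\alpha^3.$$

This also implies the second claim for $\alpha>\frac1{32}$. For the remaining $\alpha$, apply (3.2) and Lemma 3.3 with
$$r=\lfloor\tfrac15\log_2(1/\alpha)\rfloor\ge\tfrac1{10}\log_2(1/\alpha).$$

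The last claim follows from (3.2) and Lemma 3.2 with $b\uparrow1/N$, because $\sum_{q\le x}\varphi(q)/q\sim6x/\pi^2$. ∎

For instance, $p_3(\frac23)\le\frac5{18}<\frac8{27}$. Since $3/\pi^2\approx0.304$ and $1/e\approx0.368$, the failure also persists at the scale of extreme value theory, where one quotient on average leaves $A$.

With more vectors the joint event can be empty. This follows from the standard comparison of rank and Frobenius norm (cf. [1]).

**Lemma 3.5.** *Let $n>m$ and $\delta=\sqrt{n-m}/(2n\sqrt\beta)$. There are $d_n$ nonzero $2$-sparse vectors in $\mathbb K^n$ whose Rayleigh quotients do not all lie in $(1-\delta,1+\delta)$ for any $\Phi\in\mathbb K^{m\times n}$.*

*Proof.* Take the vectors $e_j$ and $e_j+e_lq$, where $j<l$ and $q$ runs over the standard real basis of $\mathbb K$. For $E=\Phi^*\Phi-\mathrm{Id}$ we have
$$\mathcal R(e_j)-1=E_{jj},\qquad\mathcal R(e_j+e_lq)-1=\tfrac12(E_{jj}+E_{ll})+\operatorname{Re}(E_{jl}q).$$
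If all these numbers were smaller than $\delta$ in modulus, every real component of every entry of $E$ would be smaller than $2\delta$ in modulus. Then $\|E\|_F^2<4\beta n^2\delta^2=n-m$. This is impossible, since $E$ has the eigenvalue $-1$ with multiplicity at least $n-m$. ∎

## 4 Proof of the lower bound

In this section $N\ge3$, and $c,C$ denote positive constants that depend only on $N$ and may change from line to line. We first check that $v_N$ is positive, following Varnavides [18].

**Lemma 4.1.** *For all $\alpha\in(0,1)$ we have $v_N(\alpha)>0$ and $v_3(\alpha)\ge\exp(-C\ln^{600}(2/\alpha))$.*

*Proof.* Choose $K$ such that every subset of $\{1,\ldots,K\}^{N-1}$ of density at least $\alpha/2$ contains a corner. Let $|B|\ge\alpha$, and let $u,h$ be as in Definition 2.1. After shifting $u$ we may assume that $\lambda_N=0$. The random set
$$\Big\{a\in\{1,\ldots,K\}^{N-1}:\ u+\frac hK\sum_{i<N}a_i\lambda_i\in B\Big\}$$
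has expected density at least $\alpha$. With probability at least $\alpha/2$ its density is at least $\alpha/2$, and then it contains a corner.

There are at most $2K^N$ corners. A given one, with difference $j$, lies in the random set with probability
$$\mathbb P(u+\lambda_ijh/K\in B\text{ for all }i)\le K\Lambda(B,\lambda),$$
because the density of $jh/K$ is at most $K$ times that of $h$. Hence $v_N(\alpha)\ge\alpha/(4K^{N+1})$.

For $N=3$, the theorem of [10] with $G=\mathbb Z/2K\mathbb Z$ allows us to take $\ln K\le C\ln^{600}(2/\alpha)$. ∎

By unitary invariance of $\Phi$, in Definition 1.1 it suffices to consider unit vectors $x_1,\ldots,x_N\in\mathbb K^N$. Fix such vectors and a set $A$ with $\mu(A)\ge\alpha$, and put
$$\mathcal E=\{S\in\mathcal H_N:\ x_i^*Sx_i\in A\text{ for all }i\}.$$
Let $W_r=G^*G$, where $G$ is an $r\times N$ Gaussian matrix. The variance of the entries is the same for all $r$. We must estimate $\mathbb P(W_m\in\mathcal E)$, and we start with enough rows for a density to exist.

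**Lemma 4.2.** *Suppose that $\kappa\ge1$. Put $\nu=\max(m,N)$ and $v=v_N(\alpha/240)$. Then $\mathbb P(W_\nu\in\mathcal E)\ge cv^C$.*

*Proof.* **Step 1: an interval in which $A$ is dense.** Put
$$\psi(t)=t-1-\ln t,\qquad L=\ln(4/\alpha),\qquad M=e^{L+1},\qquad I=\{t>0:\ \kappa\psi(t)\le L\}.$$
The Chernoff bounds for $\mu$ give $\mu(\mathbb R\setminus I)\le2e^{-L}=\alpha/2$.

The number $\psi(t)$ is at least each of $-1-\ln t$, $\ t/2-1$ and $(t-1)^2/(2\max(t,1))$. So for $t\in I$,
$$M^{-1}\le t\le M,\qquad\kappa|\psi'(t)|\le\frac{\sqrt{2L\kappa\max(t,1)}}t\le\sqrt\kappa M^2.$$
Set $\ell=1/(6\sqrt\kappa M^2)$. If $t\in I$ and $|t'-t|\le3\ell$, then
$$t/2\le t'\le2t,\qquad\kappa|\psi(t')-\psi(t)|\le\frac12+\frac1{2M^2}\le1.\tag{4.1}$$
The second estimate is Taylor's formula with $\psi''\le4M^2$.

The density of $\mu$ is proportional to $t^{-1}e^{-\kappa\psi(t)}$. By (4.1) it varies by a factor of at most $4e^2<30$ on any interval $J=[t,t+\ell)$ with $t\in I$. Cover $I$ by disjoint intervals of this form. Since $\mu(A\cap I)\ge\alpha/2$, one of them satisfies $\mu(A\cap J)\ge\frac\alpha2\mu(J)$. Fix this $J$ and its endpoint $t$. Then
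$$|A\cap J|\ge\alpha\ell/60.$$

**Step 2: the density near $t\,\mathrm{Id}$.** Write $d=d_N$ and
$$\mathcal B=\{S\in\mathcal H_N:\ \|S-t\,\mathrm{Id}\|\le3\ell\}.$$
In terms of the eigenvalues $\sigma_j$ of $S$, formula (2.1) reads
$$w_{N,\nu}(S)=Z_m\prod_{j=1}^N\sigma_j^a\,e^{-\kappa\psi(\sigma_j)},\qquad a=\frac\beta2(\nu-m-N+1)-1,$$
where $|a|\le C$. For $m\ge N$, Stirling's formula gives
$$Z_m=c_{N,\beta}\prod_{i=0}^{N-1}\frac{\kappa^\kappa e^{-\kappa}}{\Gamma(\kappa-\beta i/2)}\ge c\kappa^{d/2}.$$
After decreasing $c$, this lower bound also covers the finitely many $m<N$.

For $S\in\mathcal B$, (4.1) gives $1/(2M)\le\sigma_j\le2M$ and $e^{-\kappa\psi(\sigma_j)}\ge1/M$. Therefore
$$w_{N,\nu}\ge c\kappa^{d/2}M^{-C}\ge c\,\alpha^C\ell^{-d}\quad\text{on }\mathcal B.\tag{4.2}$$

**Step 3: the volume of $\mathcal E\cap\mathcal B$.** The set $B=((A\cap J)-t)/(4\ell)$ lies in $[0,\frac14)$ and has measure at least $\alpha/240$. Take independent $u,h,Y$, uniform on $[-\frac12,\frac12)$, on $[-1,1]$ and on $\{Y\in\mathcal H_N:\|Y\|\le1\}$ respectively. Put
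$$S=(t+4\ell u)\,\mathrm{Id}+\ell hY\in\mathcal B.$$
Then $x_i^*Sx_i=t+4\ell(u+\lambda_ih)$ with $\lambda_i=\frac14x_i^*Yx_i$.

The number $u+\lambda_ih$ lies in $[-\frac34,\frac34)$, so it belongs to $B+\mathbb Z$ only if it belongs to $B$. Conditioning on $Y$ therefore gives $\mathbb P(S\in\mathcal E)\ge v$.

Since $\mathbb P(|h|<v/2)=v/2$, there are values of $u$ and $h$ with $|h|\ge v/2$ for which $S\in\mathcal E$ with probability at least $v/2$ over $Y$. Thus $\mathcal E\cap\mathcal B$ has volume at least $cv(\ell v)^d$. Together with (4.2) and $v\le\alpha$, this proves the lemma. ∎

If $m<N$, the additional rows have to be removed. Rank reduction [3, 15] lowers the rank of a positive semidefinite matrix while preserving a given small number of linear functionals. We show that it costs at most a power in probability, uniformly in the functionals.

**Lemma 4.3.** *If $m\le r<N<d_{r+1}$, then $\mathbb P(W_{r+1}\in\mathcal E)\le C\,\mathbb P(W_r\in\mathcal E)^c$.*

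*Proof.* For given $N$, the parameters $\beta,\kappa,r$ take finitely many values, so constants may depend on them.

**Step 1: passing to dimension $r+1$.** Let $\mathcal T$ be the set of $T\in\mathbb K^{r\times(r+1)}$ with $T_{ij}=0$ for $i>j$ and with real $T_{ii}\ge0$. Its real dimension is
$$r+\beta r(r+1)/2=d_{r+1}-1.$$
By the QR decomposition, every singular positive semidefinite element of $\mathcal H_{r+1}$ equals $T^*T$ for some $T\in\mathcal T$.

The Gram–Schmidt process writes an $r\times(r+1)$ Gaussian matrix as $QT$, where $Q$ is unitary and $T\in\mathcal T$ has density proportional to
$$\prod_{i=1}^rT_{ii}^{\beta(r-i+1)-1}e^{-\kappa\|T\|_F^2}.$$
Under this density $TT^*$ has the eigenvalue distribution of $w_{r,r+1}$. Multiply the density by $\det(TT^*)^{\beta(N-r-1)/2}$, normalize it, and call the result $\rho$. By (2.1), under $\rho$ the matrix $TT^*$ has the eigenvalue distribution of $w_{r,N}$. This is also the distribution of the nonzero eigenvalues of $W_r$.

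Deleting the last column of $T$ shows that $\det(TT^*)\ge\prod_iT_{ii}^2$. Hence
$$\rho(T)\ge c\prod_{i=1}^rT_{ii}^{\beta(N-i)-1}e^{-\kappa\|T\|_F^2}.\tag{4.3}$$

Let $T\sim\rho$ and $S\sim w_{r+1,N}$. Let $V$ consist of the first $r+1$ rows of an independent Haar unitary $N\times N$ matrix. A unitarily invariant distribution on $\mathcal H_N$ is determined by the distribution of the eigenvalues, so
$$W_r\overset d=V^*T^*TV,\qquad W_{r+1}\overset d=V^*SV.$$
Fix $V$ and put $F=\{S'\in\mathcal H_{r+1}:\ V^*S'V\in\mathcal E\}$. It suffices to prove
$$\mathbb P(S\in F)\le C\,\mathbb P(T^*T\in F)^c\tag{4.4}$$
with $c\le1$ and constants independent of $V$. Averaging over $V$ and concavity then give the lemma.

**Step 2: moving to the boundary of the cone.** Since $N<d_{r+1}$, there is a nonzero $Y\in\mathcal H_{r+1}$ with $x_i^*V^*YVx_i=0$ for all $i$. Thus $F+\mathbb RY=F$. Rescale $Y$, changing its sign if needed, so that $\|Y\|=1$ and $1$ is an eigenvalue.

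For $S\in\mathcal P_{r+1}$, let $\theta$ be the largest number for which $S-\theta Y$ is positive semidefinite. Testing on an eigenvector of $Y$ with eigenvalue $1$ gives $0<\theta\le\operatorname{tr}S$. The matrix $S-\theta Y$ is singular, so for some $T\in\mathcal T$,
$$S=T^*T+\theta Y,\qquad\|T\|_F^2=\operatorname{tr}S-\theta\operatorname{tr}Y\le(N+1)\operatorname{tr}S.$$
In this representation $\kappa\operatorname{tr}S\ge c(\theta+\|T\|_F^2)$, and $S\in F$ if and only if $T^*T\in F$.

The map $(T,\theta)\mapsto T^*T+\theta Y$ acts between spaces of equal dimension, and its Jacobian is at most $C\|T\|_F^{d_{r+1}-1}$ in modulus. Apply the area formula, integrate over $\theta>0$, and absorb the Jacobian into the exponential. This gives
$$\int_{F\cap\mathcal P_{r+1}}e^{-\kappa\operatorname{tr}S}\,dS\le C\int_{\mathcal T}\mathbf 1_F(T^*T)\,e^{-c_1\|T\|_F^2}\,dT,\tag{4.5}$$
where $c_1>0$ depends only on $N$.

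**Step 3: restoring the densities.** The exponent of $\det S$ in $w_{r+1,N}$ is at least $-\frac12$, so it stays above $-1$ when multiplied by $\frac32$. Hölder's inequality yields
$$\mathbb P(S\in F)\le C\Big(\int_{F\cap\mathcal P_{r+1}}e^{-\kappa\operatorname{tr}S}\,dS\Big)^{1/3}.$$
By Hölder's inequality again, for $\gamma\in(0,1)$ the integral on the right of (4.5) is at most
$$\mathbb P(T^*T\in F)^\gamma\Big(\int_{\mathcal T}\rho(T)^{-\gamma/(1-\gamma)}e^{-c_1\|T\|_F^2/(1-\gamma)}\,dT\Big)^{1-\gamma}.$$
By (4.3), the last integral is finite for a sufficiently small $\gamma$ depending only on $N$. This proves (4.4) with $c=\gamma/3$. ∎

These lemmas combine to give the main result.

**Theorem 4.4.** *Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$, $m\ge1$, $N\ge3$ and $D=(m+1)(1+\beta m/2)$.*

1. *If $N<D$, then for all $\alpha\in(0,1)$,*
$$0<c\,v_N(\alpha/240)^C\le p_N(\alpha)\le3\,v_N(\alpha)^{2/3},$$
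*where $c,C>0$ depend only on $N$.*
2. *If $N\ge D$, then $p_N(\alpha)=0$ for some $\alpha>0$ depending on $m$ and $\beta$. If $N\ge4D$, then this $\alpha$ can be taken to be an absolute constant.*

*Proof.* (1) If $\beta m=1$, then $D=3$. So the assumption $3\le N<D$ forces $\kappa\ge1$.

For $m\ge N$ the lower bound is Lemma 4.2. For $m<N$ it follows from Lemma 4.2 and from Lemma 4.3 applied with $r=N-1,\ldots,m$. This is allowed because $N<d_{m+1}\le d_{r+1}$. Positivity is Lemma 4.1.

For the upper bound, note that replacing $B$ by $B'$ changes $\Lambda(B,\lambda)$ by at most $N|B\triangle B'|$. Hence $v_N(\alpha)$ is also the infimum over finite unions of arcs with $|B|>\alpha$. For such $B$ apply (3.1) with $r=1$ and $\xi=\tau\sqrt{\kappa/2}$, so that $H\xi=\tau\sqrt X\,g$. Since
$$\mathbb EX^{-1/2}=\frac\kappa{\kappa-1/2}\,\mathbb EX^{1/2}\le2,$$
the density of $H\xi$ is at most $2/(\tau\sqrt{2\pi})\le1/\tau$. Also $\mathbb P(|H\xi|>1)\le\tau^2$ by Chebyshev's inequality. Therefore
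$$p_N(\alpha)\le\tau^2+\frac2\tau\Lambda(B,\lambda).$$
Take the infimum over $B$ and $\lambda$, and put $\tau=v_N(\alpha)^{1/3}$.

(2) Lemma 3.5 with $n=m+1$ gives the first statement. With $n=2m$ it uses $d_{2m}\le4D$ vectors and $\delta=1/(4\sqrt{2\kappa})$. The numbers $\mu((1-\delta,1+\delta))$, $\kappa\in\frac12\mathbb N$, are then positive and have a positive limit by the central limit theorem. So their infimum is positive. ∎

**Corollary 4.5.** *If $\beta m\ge2$, in particular for all complex and quaternion Gaussian matrices, then (1.2) holds for every $\alpha\in(0,1)$.*

*Proof.* Here $D\ge4$. Combine Theorem 4.4, Lemma 4.1 and Theorem 3.4. ∎

## 5 Two further examples

The vectors in Lemma 3.1 are almost parallel, so one might hope that (1.1) holds under a small bound on the pairwise correlations. No such bound independent of $N$ suffices. The proof uses the cancellation known for linear equations in an odd number of variables [5].

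**Proposition 5.1.** *Let $n=2^l-1\ge3$ and $N=2n+1$. For every $\mathbb K$ and $m$, inequality (1.1) fails for some Borel set $A$ and some unit vectors $x_1,\ldots,x_N\in\mathbb R^n$ with $|\langle x_i,x_j\rangle|^2\le1/n$ for $i\ne j$.*

*Proof.* Delete the row of ones from the Sylvester–Hadamard matrix of order $n+1$, and normalize the columns to obtain unit vectors $y_0,\ldots,y_n$. Their entries are $\pm n^{-1/2}$, their mutual inner products are $-1/n$, and $\sum_jy_jy_j^T=\frac{n+1}n\mathrm{Id}$. Let $x_1,\ldots,x_N$ be $e_1,\ldots,e_n,y_0,\ldots,y_n$.

Suppose that $\sum_ia_ie_ie_i^T+\sum_jb_jy_jy_j^T=0$. The diagonal entries show that all $a_i$ are equal. Evaluating the quadratic form at each $y_j$ then shows that all $b_j$ are equal. Hence the integer relations among the matrices $x_ix_i^T$ are exactly the integer multiples of
$$z_0=(\underbrace{n+1,\ldots,n+1}_{n},\underbrace{-n,\ldots,-n}_{n+1}).$$

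For $z\in\mathbb Zz_0$ we have $\sum_iz_i\mathcal R(x_i)=0$. For every other $z\in\mathbb Z^N$ this sum is a nonzero Gaussian quadratic form, so it has a density. As $\omega\to\infty$, the vector $(\omega\mathcal R(x_i)\bmod1)_i$ therefore converges in distribution to a Haar-distributed point $U$ of the $(N-1)$-dimensional group $\{y\in\mathbb T^N:z_0\cdot y=0\}$.

Since $z_0$ has no zero entry, any $N-1$ coordinates of $U$ are independent and uniform. Let $I=[-b/2,b/2]$. As $N$ is odd, inclusion–exclusion gives
$$\mathbb P(U_i\notin I\text{ for all }i)=(1-b)^N+b^N-\mathbb P(U\in I^N).$$
The last probability is of order $b^{N-1}$ as $b\to0$. So the left-hand side is less than $(1-b)^N$ for small $b$. It remains to take $A=\{t:\omega t\bmod1\notin I\}$ with $\omega$ large. ∎

Finally, we return to the RIVs. For each support $S\subset\{1,\ldots,n\}$ of size $s$, choose one vector $x^S$ with exactly this support, and put
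$$\Delta_s^L=1-\min_S\mathcal R(x^S),\qquad\Delta_s^R=\max_S\mathcal R(x^S)-1.$$

**Proposition 5.2.** *Fix $\mathbb K$, $m$, $s\ge3$ and $n\ge m+1+sD$, and let $\delta=1/(2\sqrt\beta(m+1))$. Then the infimum of $\mathbb P(\max(\Delta_s^L,\Delta_s^R)<\delta)$ over all choices of the vectors $x^S$ is zero.*

*Proof.* Take the $D$ vectors of Lemma 3.5 in the first $m+1$ coordinates. Complete each to a vector with exactly $s$ nonzero entries by placing $\varepsilon$ on coordinates used by none of the others. The resulting supports are distinct. Choose the remaining $x^S$ arbitrarily.

As $\varepsilon\to0$, the $D$ quotients converge almost surely to those of Lemma 3.5. Since $\mu$ has no atoms, almost surely one of the limits lies outside $[1-\delta,1+\delta]$. So the probability tends to zero. ∎

Independent quotients would give the fixed positive value $\mu((1-\delta,1+\delta))^{\binom ns}$. This value is therefore not a valid lower bound for the two-sided event under an arbitrary choice of test vectors.

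## 6 Conclusion

The extension of Jensen's inequality to more variables and all measurable sets, which [2] left open, is false. It fails for three Rayleigh quotients by more than any power. For $3\le N<(m+1)(1+\beta m/2)$ a bound of Szemerédi type takes its place, and from that threshold on the joint probability can be zero.

The exponents $2$ and $600$ in (1.2) do not match. By Theorem 4.4, finding the right exponent is the same problem as finding it for $v_3$, that is, in Roth's theorem uniformly over real three-point patterns. On the probabilistic side, we do not know whether (1.1) holds for the intervals $(1-\delta,1+\delta)$ when $3\le N<D$.
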